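# Sharp Horizon Exponents for Terminal Prediction in Finite-Horizon Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The TP-DDPG algorithm for most probable transition pathways trains an actor on the terminal state that the actor itself reaches after $H$ steps. Its analysis asserts that, for contractive dynamics, the resulting estimation error is bounded independently of the horizon. We disprove this bound and determine the worst-case rate. The setting is a $\rho$-Lipschitz deterministic system in dimension $d$, with $\rho<1$, bounded Lipschitz costs and a scalar control. The actor is a clipped one-hidden-layer ReLU network of width $K$ and weight norm $L$, trained on $M$ independent states. Put $\Lambda=\rho(1+L)$. If $\Lambda<1$, the error is $O(M^{-1/2})$ uniformly in $K$ and $H$. If $\Lambda>1$, $K\ge6$ and $H$ is large, it is of order
$$\min\big\{1,\sqrt{D/M}\big\},\qquad D=\min\big\{KH,\ \Lambda^{2dH/(d+3)}\big\},$$
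up to powers of $H$. The order is exact when $K\le\Lambda^{\vartheta H}$ for a fixed $\vartheta<2d/(d+3)$. The lower bound also holds for the excess cost of every algorithm that returns an actor of this class, even if it knows the dynamics and the costs. Finally, for wide actors and worst-case sampling laws, we show that the estimation error of the Maier–Stein system is controlled only after exponentially many samples.

## 1 Introduction

The most probable transition pathway between two metastable states minimizes the Onsager–Machlup action, and can be computed from a finite-horizon control problem. Guo et al. [1] treat this problem with an actor–critic method, TP-DDPG. Its distinctive component is *terminal prediction*: the current actor is run from each sampled state to the final time, and the distance to the target is added to the actor's loss. The same network is therefore composed with the dynamics $H$ times.

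Their convergence analysis assumes contractive dynamics. Its key estimate, [1, Lemma 4.6], bounds the contribution of terminal prediction by a convergent geometric series times $\gamma/\sqrt M$, where $\gamma$ bounds the output weights. A long prediction would then need essentially no more data than a short one. We ask what the true cost is, and whether another training rule could lower it.

Two kinds of upper bound are available in related settings. Huré et al. [2] obtain a width-free estimate for backward policy learning, which grows like the product of the Lipschitz constants of all remaining steps. Estimates of the second kind count parameters and depend logarithmically on that product. Ng and Jordan [3] use this approach for policy search. He, Filipović and Gonon [4, Theorem 4.11] use it for random feature policies, where it gives order $\sqrt{KH/M}$ up to logarithms.

Known lower bounds concern other questions. Koiran and Sontag [5] show that the VC dimension of recurrent networks with unrestricted weights can reach the number of weights times the sequence length. Golowich et al. [6] obtain a product of layer norms for a loss whose range grows with that product. Simchowitz et al. [7] show that errors in imitation learning can compound exponentially even for stable dynamics. To our knowledge, no matching bounds were known for optimizing a norm-bounded actor with known dynamics and bounded costs.

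We borrow several tools. The exponent $2d/(d+3)$ comes from the approximation theory of zonoids and shallow networks, developed by Matoušek [8], Bach [9] and Siegel [10]. Our interpolation lemma rests on an embedding of Mao, Siegel and Xu [11]. Storing labels in the digits of a real number is the bit extraction idea of [5, 12]. The main new step is a construction in which the norm constraint forces *every* competitive actor to be expanding, although the system is a contraction.

The contributions are as follows.

- For $\Lambda>1$ we prove a minimax lower bound for all algorithms that return an actor of the class. With unrestricted width, a fixed small excess cost requires $\Lambda^{2dH/(d+3)}$ samples in the worst case, up to powers of $H$.
- We prove an upper bound with the same exponent, attained by empirical minimization. Its width-free form grows like $\Lambda^{dH/(d+3)}$, up to a factor $\sqrt H$, instead of the full product $\Lambda^H$.
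- We give a linear counterexample to [1, Lemma 4.6] that satisfies the sampling scheme and growth conditions of [1]. For Euler schemes, we show that terminal prediction is horizon-free in dimension one if the time step is small. Near a saddle in higher dimension, it can need exponentially many samples.

Section 2 sets up the problem, and Section 3 proves the two bounds. Section 4 contains the examples, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Mathematical Setup

### 2.1 Terminal Prediction

For $dX=b(X)\,dt+\nu\,dW$, the control problem of [1] is to minimize
$$\frac12\int_0^T\big(|u|^2+\nabla\cdot b(X)\big)\,dt+g(X(T))\qquad\text{subject to}\quad \dot X=b(X)+\nu u,$$
where $g$ measures the distance to the target $X_T$. Discretization gives a recursion $X_{n+1}=F(X_n,a_n)$. As in [1, Section 4], we allow a general $F$. The state space $\mathcal X$ is the closed unit ball of $\mathbb R^d$, and the control space is $\mathbb A=[-1,1]$.

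**Assumption 2.1.** Fix $0<\rho<1$. A *problem* is a triple $P=(F,q,g)$ in which $F:\mathcal X\times\mathbb A\to\mathcal X$ satisfies
$$|F(x,a)-F(x',a')|\le\rho\,(|x-x'|+|a-a'|).$$
The functions $q:\mathcal X\times\mathbb A\to[0,1]$ and $g:\mathcal X\to[0,1]$ are $1$-Lipschitz, with the same sum metric for $q$.

For a feedback $A$, let $X_0^{x,A}=x$ and $X_{n+1}^{x,A}=F(X_n^{x,A},A(X_n^{x,A}))$. The loss with $H$ steps remaining is
$$\ell_A(x)=q(x,A(x))+g(X_H^{x,A}).$$
Here $q$ represents the critic and running cost terms, and the second summand is the terminal prediction.

### 2.2 Actor Networks and Errors

Write $\Pi_r(t)=\max\{-r,\min\{r,t\}\}$. Let $\mathcal N_K(L)$ consist of the functions
$$\phi(x)=c_0+\sum_{j=1}^Kc_j(w_j\cdot x+b_j)_+,\qquad |w_j|=1,\quad\sum_{j=1}^K|c_j|\le L,\quad c_0,b_j\in\mathbb R.$$
The actor class is $\mathcal A=\{\Pi_1\circ\phi:\phi\in\mathcal N_K(L)\}$. By homogeneity, this is the class of [1] with kernel bound $\eta$, variation bound $\gamma$, $L=\eta\gamma$, and projection onto $\mathbb A$ as output activation. Every actor is $L$-Lipschitz. We set
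$$\Lambda=\rho(1+L),\qquad p=\frac{2d}{d+3}<2,$$
so that $\Lambda$ bounds the Lipschitz constant of the closed loop.

Let $X^{(1)},\dots,X^{(M)}$ be independent with law $\mu$. Put $\mathcal J(A)=\int\ell_A\,d\mu$ and $\mathcal J_M(A)=M^{-1}\sum_l\ell_A(X^{(l)})$. The *estimation error* and its worst case are
$$\mathcal E(P,\mu)=\mathbb E\sup_{A\in\mathcal A}|\mathcal J_M(A)-\mathcal J(A)|,\qquad \mathcal E=\sup_{P,\mu}\mathcal E(P,\mu).$$
With $H=N-n$ and $q=-f\Delta t+\hat Q_n$, the first quantity is $\mathbb E\varepsilon^{esti}_{n+1}$ of [1]. The *minimax excess cost* is
$$\mathcal R=\sup_P\ \inf_{\hat A}\ \sup_\mu\ \mathbb E\Big[\mathcal J(\hat A)-\inf_{A\in\mathcal A}\mathcal J(A)\Big].$$
The infimum is over all rules, possibly randomized, that know $P$, observe the sample and return an element of $\mathcal A$. Minimizing $\mathcal J_M$ shows that $\mathcal R\le2\mathcal E$.

## 3 Convergence Analysis

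We first state three lemmas. The first bounds the number of distinguishable actors.

**Lemma 3.1.** For $0<t\le1$, the covering number of $\mathcal A$ in the uniform norm, with centers in $\mathcal A$, satisfies
$$\log N(t,\mathcal A)\le C_d\min\Big\{K,\Big(\frac{1+L}{t}\Big)^p\Big\}\log\frac{2(1+L)}{t}.$$

*Proof.* See Appendix A. ∎

The second shows that a network of small norm can store many small numbers.

**Lemma 3.2.** Let $0<\delta\le1$, and let $z_1,\dots,z_k\in\mathcal X$ have mutual distances at least $\delta$. Let $Z\subset\mathcal X$ be a finite set at distance at least $\delta$ from every $z_i$. For any $v_1,\dots,v_k\in[-V,V]$ there is
$$\psi\in\mathcal N_{k+|Z|+1}\big(C_dV\sqrt k\,\delta^{-3/2}\big)$$
with $\psi(z_i)=v_i$ for all $i$ and $\psi=0$ on $Z$.

*Proof.* See Appendix B. ∎

The third says that two nearly extremal values force an actor to amplify small differences. For $\Lambda>1$, put
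$$R=\frac1{4(1+L)},\qquad r=\frac{\rho R}{16},\qquad s_0=\frac{\Lambda-1}{4\Lambda+16L}.$$
Then $s_0<1/16$ and $\Lambda(1-4s_0)=1+16Ls_0>1$.

**Lemma 3.3.** Let $\Lambda>1$ and $0\le s\le s_0$. Suppose that $A\in\mathcal A$ satisfies $\pm A(\pm Re_1)\ge LR(1-s)$ for both signs. Define $T_A(y)=\Pi_r\big(\rho(y+A(ye_1))\big)$. For all $y,y'\in[-r,r]$ and $n\ge0$,
$$|T_A^n(y)|+|T_A^n(y')|\ge\min\big\{r,\ \Lambda^n(1-4s)^n|y-y'|\big\}.$$

*Proof.* See Appendix C. ∎

We can now state the main results.

**Theorem 3.4 (Upper bound).** Let $S=4(1+L)\sum_{j=0}^{H-1}\Lambda^j$. For all $L>0$ and $H,K,M\ge1$,
$$\mathcal R\le2\mathcal E\le C_d\sqrt{\frac{\min\{K,S^p\}\log S}{M}}.$$

**Theorem 3.5 (Lower bound).** Let $\Lambda>1$. There are $c>0$ and $H_0$, depending only on $d,\rho,L$, with the following property. If $H\ge H_0$ and the integers $k,B\ge1$ satisfy
$$k+5\le K,\qquad 8^BH\,k^{1/p}\le c\,\Lambda^H,\tag{1}$$
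then, for every $M\ge1$,
$$\mathcal R\ge c\min\big\{1,\sqrt{kB/M}\big\}.$$

**Corollary 3.6.** Let $\Lambda>1$ and $K\ge6$, and let $H$ be sufficiently large.

1. If $K\le\Lambda^{\vartheta H}$ for a fixed $\vartheta\in(0,p)$, then $\mathcal R\asymp\mathcal E\asymp\min\{1,\sqrt{KH/M}\}$.
2. For every such $K\geq 6$, with no upper restriction, put $D=\min\{KH,\Lambda^{pH}\}$. Then
$$c\min\Big\{1,\sqrt{\frac{D}{H^2M}}\Big\}\le\mathcal R\le2\mathcal E\le C\min\Big\{1,\sqrt{\frac{HD}{M}}\Big\}.$$

The constants and the threshold for $H$ depend only on $d,\rho,L$, and on $\vartheta$ in the first part.

**Remark 3.7.** The table lists the worst-case number of samples needed for a fixed small accuracy. Contraction of $F$ alone does not give a horizon-free bound. The transition occurs at the closed-loop value $\Lambda=1$.

| Regime | Number of samples |
|---|---|
| $\Lambda<1$ | $O(1)$ |
| $\Lambda=1$ | $O(H^p\log 2H)$ |
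| $\Lambda>1$, $6\le K\le\Lambda^{\vartheta H}$ | $\Theta(KH)$ |
| $\Lambda>1$, $K\ge\Lambda^{pH}$ | between $c\Lambda^{pH}/H^2$ and $CH\Lambda^{pH}$ |

**Remark 3.8.** In the hard problem below, $q$ vanishes after the first step. Thus $\ell_A$ is also the total cost with running cost $q$. When $M\le kB/8$, each hard law admits an actor in $\mathcal A$ of cost zero, which is optimal among all controls. The lower bound therefore persists when the actor class loses nothing in optimal cost.

**Remark 3.9.** The hard problem depends on $H,k,B$, its dynamics are only Lipschitz, and its laws are discrete. The restriction $\hat A\in\mathcal A$ is necessary, since a learner allowed arbitrary controls could use dynamic programming without any samples. Section 4 gives lower bounds on the estimation error for fixed dynamics.

*Proof of Theorem 3.4.* For $A,A'\in\mathcal A$, let $\Delta_n=|X_n^{x,A}-X_n^{x,A'}|$. Then $\Delta_0=0$ and $\Delta_{n+1}\le\Lambda\Delta_n+\rho\|A-A'\|_\infty$. Hence
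$$\|\ell_A-\ell_{A'}\|_\infty\le2\sum_{j<H}\Lambda^j\,\|A-A'\|_\infty.$$
By Lemma 3.1, the uniform covering number $N(t)$ of the loss class satisfies, for $0<t\le2$,
$$\log N(t)\le C_d\min\{K,(S/t)^p\}\log(S/t)\le C_d\min\{K,S^p\}\log S\cdot(1+t^{-p})(1+|\log t|).$$
For functions with values in $[0,2]$, Dudley's inequality [13] gives
$$\mathcal E(P,\mu)\le CM^{-1/2}\int_0^2\sqrt{1+\log N(t)}\,dt.$$
Since $p<2$, the factor depending on $t$ has an integrable square root. ∎

*Proof of Theorem 3.5.* The first step of the dynamics reads one digit of the action. The remaining steps amplify this digit to a visible size. Three additional states force every competitive actor to carry out the amplification.

**Step 1. The problem.** Let $C_d$ be the constant of Lemma 3.2, and put
$$L'=L\Big(1-\frac1H\Big),\qquad \epsilon=2e^{16}r\Lambda^{1-H},\qquad \Delta=\frac{2\epsilon}{\rho},\qquad \epsilon_j=8^{j+1}(1+L)\Delta,$$
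$$\delta=\frac R8k^{-1/d},\qquad V=\frac{L\delta^{3/2}}{C_dH\sqrt k}.$$
For large $H_0$ we have $H\ge\max\{16,2/s_0\}$, $\epsilon\le r$ and $V\le\delta/4$. Moreover, $V$ is a constant times $k^{-1/p}/H$, and $\epsilon_B$ is a constant times $8^B\Lambda^{-H}$. For small $c$, condition (1) therefore gives
$$(2B+1)\Delta\le\epsilon_B\le V\le\delta/4.\tag{2}$$

By a volume comparison, the ball of radius $R/8$ centered at $Re_1/2$ contains points $z_1,\dots,z_k$ with mutual distances at least $\delta$. For $i\le k$ and $1\le j\le B$, define the *test states*
$$x_{ij}^+=z_i+2j\Delta e_1,\qquad x_{ij}^-=z_i+(2j+1)\Delta e_1.$$
Define also the *anchors* $u_\pm=\pm Re_1$ and $u_0=-Re_1/2$, and the segment $I=[-r,r]e_1$.

Let $h$ be the $1$-periodic function that equals $0$ on $[-\frac18,\frac18]$, equals $1$ on $[\frac38,\frac58]$, and is linear in between. It is $4$-Lipschitz. Put
$$h_{ij}(a)=h\Big(\frac{a-L'z_i\cdot e_1}{\epsilon_j}\Big),\qquad \tau_\pm(a)=(L'R\mp a)_+.$$
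We define a scalar function $G$ on these sets by
$$\begin{aligned}
G(ye_1,a)&=\Pi_r(\rho(y+a))\quad(|y|\le r),\\
G(u_\pm,a)&=\rho\min\{r,\tau_\pm(a)\}, & G(u_0,a)&=0,\\
G(x_{ij}^+,a)&=\epsilon\,h_{ij}(a), & G(x_{ij}^-,a)&=\epsilon\,(h_{ij}(a)-1).
\end{aligned}$$

This function is $\rho$-Lipschitz for the sum metric, as the following cases show.

- On $I$ and at each anchor, this is immediate.
- At a test state, the Lipschitz constant in $a$ is at most $4\epsilon/\epsilon_1=\rho/(32(1+L))$.
- By (2), distinct test states are at least $\Delta$ apart. Their values differ by at most $2\epsilon=\rho\Delta$.
- The segment, the three anchors and the set of test states are at mutual distances at least $R/4$. Their values differ by at most $2r\le\rho R/4$.

Extend $G$ to $\mathcal X\times\mathbb A$ by McShane's theorem, preserving the Lipschitz constant. Set
$$F=\Pi_r(G)\,e_1,\qquad g(x)=|x|,\qquad q(x,a)=\max_\pm\big(\min\{r,\tau_\pm(a)\}-|x-u_\pm|\big)_+.$$
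Assumption 2.1 holds. The map $F$ takes values in $I$, where the closed loop is the map $T_A$ of Lemma 3.3. The cost $q$ vanishes on $I$, at $u_0$ and at the test states. Consequently $\ell_A\le r$ at every test state.

**Step 2. Good actors.** Fix $\sigma\in\{+,-\}^{k\times B}$ and put
$$v_i=\frac12\sum_{j=1}^B\epsilon_j\mathbf 1\{\sigma_{ij}=-\}\in[0,V].$$
Lemma 3.2 with $Z=\{0,u_+,u_-\}$ gives $\psi\in\mathcal N_{k+4}(L/H)$ with $\psi(z_i)=v_i$ and $\psi|_Z=0$. On $\mathcal X$ we have $x\cdot e_1=(x\cdot e_1+1)_+-1$. Hence
$$A_\sigma(x)=\Pi_1\big(L'x\cdot e_1+\psi(x)\big)$$
belongs to $\mathcal A$. It satisfies $A_\sigma(0)=0$, $A_\sigma(u_\pm)=\pm L'R$ and $A_\sigma(z_i)=L'z_i\cdot e_1+v_i$.

Modulo $1$, the number $v_i/\epsilon_j$ equals $\frac12\mathbf 1\{\sigma_{ij}=-\}$ plus a number in $[0,\frac1{14}]$. Also,
$$\frac{|A_\sigma(x_{ij}^\pm)-A_\sigma(z_i)|}{\epsilon_j}\le\frac{2j+1}{8^{j+1}}\le\frac3{64}.$$
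Since $\frac1{14}+\frac3{64}<\frac18$, we obtain $h_{ij}(A_\sigma(x_{ij}^\pm))=\mathbf 1\{\sigma_{ij}=-\}$. Thus the state $x_{ij}^{\sigma_{ij}}$ and all three anchors are sent to $0$, which is a fixed point of the closed loop. Moreover, $q$ vanishes at the anchors under $A_\sigma$. Therefore
$$\ell_{A_\sigma}(x_{ij}^{\sigma_{ij}})=\ell_{A_\sigma}(u_+)=\ell_{A_\sigma}(u_-)=\ell_{A_\sigma}(u_0)=0.\tag{3}$$

**Step 3. Arbitrary actors.** Let $c_1=\min\{r,LRs_0/2\}$. We claim that every $A\in\mathcal A$ satisfies at least one of
$$\ell_A(x_{ij}^+)+\ell_A(x_{ij}^-)\ge r\quad\text{for all }i,j,\tag{4}$$
$$\ell_A(u_+)+\ell_A(u_-)+\ell_A(u_0)\ge c_1.\tag{5}$$
Put $\tau=\max_\pm\tau_\pm(A(u_\pm))$. Then $\pm A(u_\pm)\ge LR(1-s)$ with $s=1/H+\tau/(LR)$.

*Case $\tau\le LR/H$.* Here $s\le2/H\le s_0$. Since $|A(x_{ij}^+)-A(x_{ij}^-)|\le L\Delta$, the first iterates of $x_{ij}^+$ and $x_{ij}^-$ differ by at least
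$$\epsilon-\frac{\rho L\Delta}{32(1+L)}\ge\frac\epsilon2.$$
For $H\ge16$ we have $(1-8/H)^{H-1}\ge e^{-16}$. Lemma 3.3 with $n=H-1$, together with the choice of $\epsilon$, gives (4).

*Case $LR/H<\tau\le LRs_0/2$.* Again $s\le s_0$. The anchor $u_0$ is sent to $0$. One of $u_\pm$ is sent to distance at least $\rho\min\{r,LR/H\}$ from $0$. For large $H_0$,
$$\big(\Lambda(1-4s_0)\big)^{H-1}\rho\min\{r,LR/H\}\ge r,$$
so Lemma 3.3 gives (5).

*Case $\tau>LRs_0/2$.* The term $q$ at one of $u_\pm$ is at least $c_1$, which gives (5).

**Step 4. Reduction to testing.** We use Assouad's method [14]. Put
$$m=kB,\qquad \alpha=\frac{c_1}{3r}\le\frac13,\qquad \theta=\min\Big\{1,\sqrt{\frac m{8M}}\Big\}.$$
Let $\mu_\sigma$ give mass $(1-\alpha)/3$ to each anchor. Let it give mass $\alpha(1+\theta)/(2m)$ to $x_{ij}^{\sigma_{ij}}$, and mass $\alpha(1-\theta)/(2m)$ to the other state of that pair. By (3), the corresponding cost satisfies
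$$\mathcal J_\sigma(A_\sigma)\le\alpha r(1-\theta)/2.$$

Given $A$, let $\hat\sigma_{ij}$ be the sign of the state with smaller loss in the pair, with ties resolved as $+$. We claim that
$$\mathcal J_\sigma(A)-\mathcal J_\sigma(A_\sigma)\ge\frac{\alpha r\theta}{2m}\,\#\{(i,j):\hat\sigma_{ij}\ne\sigma_{ij}\}.\tag{6}$$
If (5) holds, then $\mathcal J_\sigma(A)\ge2c_1/9\ge\alpha r/2$, and (6) follows. If (4) holds, the pair $(i,j)$ contributes
$$\frac\alpha{2m}\Big[(1-\theta)\big(\ell_A(x_{ij}^+)+\ell_A(x_{ij}^-)\big)+2\theta\,\ell_A(x_{ij}^{\sigma_{ij}})\Big].$$
The sum in the first term is at least $r$, and $\ell_A(x_{ij}^{\sigma_{ij}})\ge r/2$ whenever $\hat\sigma_{ij}\ne\sigma_{ij}$. Summing over the pairs gives (6).

If $\sigma$ and $\sigma'$ differ in one entry, then
$$\sum_x\big(\sqrt{\mu_\sigma(x)}-\sqrt{\mu_{\sigma'}(x)}\big)^2=\frac\alpha m\big(\sqrt{1+\theta}-\sqrt{1-\theta}\big)^2\le\frac{2\theta^2}m.$$
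The total variation distance between their $M$-fold products is therefore at most $\sqrt{2M\theta^2/m}\le1/2$. For uniformly random $\sigma$, any estimator thus misidentifies each entry with probability at least $1/4$. By (6), every learning rule has expected excess cost at least $\alpha r\theta/8$ for some $\sigma$. ∎

*Proof of Corollary 3.6.* The upper bounds follow from Theorem 3.4, since $S\asymp\Lambda^H$ and $\mathcal E\le2$. For the first lower bound, take
$$k=K-5,\qquad B=\Big\lfloor\tfrac12(1-\vartheta/p)H\log_8\Lambda\Big\rfloor.$$
Then (1) holds for large $H$, and $kB\asymp KH$. For the second, take $B=1$ and
$$k=\min\big\{K-5,\ \lfloor(c\Lambda^H/(8H))^p\rfloor\big\}.$$
Since $p<2$, this gives $k\ge c'D/H^2$. ∎

## 4 Examples

In this section the dynamics are fixed and $q=0$, so only terminal prediction contributes to the error. We use the following elementary estimate.

**Lemma 4.1.** Suppose that, on the support of $\mu$, the loss class contains $\ell_0+\sum_{i\in U}\chi_i$ for every $U\subset\{1,\dots,k\}$. Suppose also that $|\chi_i|\le C_0$ and $\operatorname{Var}_\mu\chi_i\ge c_0/k$. Then $\mathcal E(P,\mu)\ge c\min\{1,\sqrt{k/M}\}$, where $c>0$ depends only on $c_0$ and $C_0$.

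*Proof.* See Appendix D. ∎

### 4.1 A Linear Contraction

Let $d=1$, $F(x,a)=a/2$ and $g(x)=|x|$. Let $\mu$ be the law of the state after one exploratory step, $X_1=\Pi_1(a_0+\xi)/2$, where $a_0\in\mathbb A$ and $\xi\sim N(0,\sigma_{act}^2)$.

**Proposition 4.2.** If $L\ge4$, $K\ge3k+1$ and $16k^2\le(L/4)^H$, then $\mathcal E(P,\mu)\ge c\min\{1,\sqrt{k/M}\}$. The constant $c>0$ depends only on $\sigma_{act}$.

*Proof.* Divide $[-\frac12,0]$ into $k$ equal cells. Let $t_i\ge0$ be the hat function on the $i$-th cell with slopes $\pm L/(8k)$. It uses three neurons of total weight $L/(2k)$. Hence
$$A_U(x)=\Pi_1\Big(\frac L2x_++\sum_{i\in U}t_i(x)\Big)$$
belongs to $\mathcal A$. After one step the state lies in $[0,\frac12]$, where the closed loop is $x\mapsto\min\{\frac12,Lx/4\}$.

Therefore $\ell_{A_U}=\ell_{A_\emptyset}+\sum_{i\in U}\chi_i$, with $\chi_i$ supported on the $i$-th cell and $0\le\chi_i\le\frac12$. On the middle half of that cell, $t_i\ge L/(64k^2)$, and so
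$$\chi_i\ge\min\Big\{\frac12,\frac{(L/4)^H}{32k^2}\Big\}=\frac12.$$
The density of $\mu$ on $(-\frac12,\frac12)$ is bounded below, so $\operatorname{Var}_\mu\chi_i\ge c_0/k$. Lemma 4.1 applies. ∎

**Remark 4.3.** Take running cost $f=0$, its exact critic $\hat Q_n=0$, and
$$H=10,\qquad \gamma=\eta=M^{1/20},\qquad K=\lceil\sqrt M\,\rceil.$$
The assumptions and growth conditions of [1, Section 4] hold. The bound asserted in [1, Lemma 4.6] is $O(\gamma^2\eta/\sqrt M)=O(M^{-7/20})$. Proposition 4.2, with $k\asymp\sqrt M$, shows that the error is at least $cM^{-1/4}$. The lemma is therefore false.

The gap is in Step 4 of its proof. A pointwise bound along trajectories is passed through a signed sum, and a complexity estimate for fixed inputs is applied at states that depend on the actor. We do not claim that the estimation error fails to vanish. For fixed $H$ and $L$ at most polynomial in $M$, Theorem 3.4 shows that it tends to zero whenever $K\log M/M\to0$.

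### 4.2 One-Dimensional Euler Schemes

A system with two equilibria is never a contraction. We now drop Assumption 2.1 and consider
$$F(x,a)=x+\Delta t\,\big(b(x)+\nu a\,v\big),\qquad g(x)=|x-X_T|,\tag{7}$$
where $\nu>0$ and $v$ is a fixed unit vector. The actors are defined on $\mathbb R^d$ by the same formula as before.

**Proposition 4.4.** Let $d=1$ and $\Delta t\,(\operatorname{Lip}b+\nu L)\le1$. Suppose that every $F(\cdot,a)$, $a\in\mathbb A$, preserves a compact interval $Y$ containing $X_T$. For every law $\mu$ on $Y$ and all $H,K$, we have $\mathcal E(P,\mu)\le C|Y|/\sqrt M$, with an absolute constant $C$.

*Proof.* Every closed-loop map is nondecreasing, and so are its iterates. The sublevel sets of $\ell_A$ are therefore intervals. Writing $\ell_A=\int_0^{|Y|}\mathbf 1\{\ell_A>t\}\,dt$ bounds the deviation by $|Y|$ times the largest sampling error of an interval. The Dvoretzky–Kiefer–Wolfowitz inequality completes the proof. ∎

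### 4.3 Saddles and the Maier–Stein System

Let $d\ge2$ and $b\in C^2$ in (7), and write $\Phi=F(\cdot,0)$. We make the following assumptions.

- $\Phi$ has a fixed point $o$ at which $D\Phi$ is invertible and has a simple eigenvalue $\Lambda_0>1$. All other eigenvalues lie in the open unit disc.
- The vector $v$ is not in the stable subspace at $o$.
- One branch of the unstable manifold lies in the basin of an asymptotically stable fixed point $X_T$.

**Proposition 4.5.** Fix $L>0$ and $1<\Lambda_1<\Lambda_0$, and put $p'=2(d-1)/(d+2)$. There are $c>0$ and $H_0$, depending on the system, $\Delta t$, $L$ and $\Lambda_1$, with the following property. If
$$H\ge H_0,\qquad 2\le k\le c\Lambda_1^{p'H},\qquad K\ge2kH,$$
then some law $\mu$ on the stable manifold of $o$ satisfies $\mathcal E(P,\mu)\ge c\min\{1,\sqrt{k/M}\}$.

*Proof.* By the stable manifold theorem, there are $C^1$ coordinates $(\xi,\zeta)$ at $o$ in which the local stable and unstable manifolds are $\{\xi=0\}$ and $\{\zeta=0\}$. Let the given branch have $\xi>0$. With an adapted norm, a small $r_0$ and some $\kappa<1$, the image $(\xi',\zeta')$ under $\Phi$ satisfies
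$$\Lambda_1\xi\le\xi'\le2\Lambda_0\xi,\qquad |\zeta'|\le\kappa|\zeta|\qquad(0\le\xi\le r_0,\ |\zeta|\le r_0).$$
For small $r_1\le r_0$, the compact set
$$\mathcal U=\{r_0/(2\Lambda_0)\le\xi\le r_0,\ |\zeta|\le r_1\}$$
lies in the basin of $X_T$. Its iterates converge uniformly to $X_T$. The closure of their union is thus compact and disjoint from the stable manifold of $o$. Decreasing $r_1$ and changing the sign of the action if necessary, we may assume that $v$ points strictly into $\{\xi>0\}$ along $\{\xi=0,\ |\zeta|\le r_1\}$.

Fix $\kappa<\kappa_1<\kappa_2<1$ and a closed $(d-1)$-dimensional disc
$$Y\subset\{\xi=0,\ \kappa_2r_1\le|\zeta|\le r_1\}.$$
Choose $z_1,\dots,z_k\in Y$ with mutual distances at least $\delta=c_1k^{-1/(d-1)}$, and put $V=c_2k^{-1/p'}$. Here $c_1$ is a small constant, and $c_2$ is small in terms of $c_1$.

For each $i$, consider the two $\Phi$-orbits that start at time $1$ from $F(z_i,0)$ and $F(z_i,V)$. The first converges to $o$. The second starts with $\xi\ge c_3V$ and $|\zeta|\le\kappa_1r_1$, so it enters $\mathcal U$ within $\log(C/V)/\log\Lambda_1$ steps. All these orbits stay in a fixed bounded set, at a fixed positive distance from $Y$. For small $c$ and large $H_0$, their positions at time $H$ are within $|X_T-o|/4$ of $o$ and of $X_T$, respectively. Their terminal costs then differ by at least $|X_T-o|/2$.

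Let $Z$ consist of the points of these $2k$ orbits at times $1,\dots,H-1$. Apply Lemma 3.2, rescaled to a ball containing $Y$ and the orbits. Since $\sqrt k\,\delta^{-3/2}\asymp k^{1/p'}$, every $U\subset\{1,\dots,k\}$ admits an actor in $\mathcal A$ that equals $V\mathbf 1\{i\in U\}$ at $z_i$ and vanishes on $Z$. Its trajectory from $z_i$ follows the corresponding orbit exactly. Lemma 4.1 applies to the uniform law on $z_1,\dots,z_k$. ∎

For the Maier–Stein system studied in [1],
$$b(x,y)=\big(x-x^3-\beta xy^2,\ -(1+x^2)y\big).$$
Take $0<\Delta t\le\frac12$, $o=(0,0)$, $X_T=(1,0)$ and $v=e_1$. The derivatives of $\Phi$ at these two points are $\operatorname{diag}(1+\Delta t,1-\Delta t)$ and $(1-2\Delta t)\,\mathrm{Id}$. The segment between them is an unstable branch attracted to $X_T$.

Proposition 4.5 therefore applies with $p'=1/2$. For sufficiently wide actors and a worst-case law, a small estimation error requires at least $c\Lambda_1^{H/2}$ samples, for every fixed $1<\Lambda_1<1+\Delta t$. This holds however small the norm bound $L>0$ is. It also holds for actors with two outputs, because one output may be set to zero.

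## 5 Conclusion

For contractive dynamics, the worst-case cost of terminal prediction is governed by the closed-loop gain $\Lambda$. Below one, the sample size needed is independent of width and horizon. Above one, it is $\min\{KH,\Lambda^{2dH/(d+3)}\}$ up to powers of $H$, and no rule that returns an actor of the class improves on this order. We have not determined the power of $H$ for wide actors, the exact order at $\Lambda=1$, or the optimal exponent for Euler schemes in dimension $d\ge2$.

## References

[1] J. Guo, T. Gao, P. Zhang, J. Han, J. Duan. Deep reinforcement learning in finite-horizon to explore the most probable transition pathway. arXiv:2304.12994.

[2] C. Huré, H. Pham, A. Bachouch, N. Langrené. Deep neural networks algorithms for stochastic control problems on finite horizon: convergence analysis. *SIAM J. Numer. Anal.* 59 (2021).

[3] A. Y. Ng, M. Jordan. PEGASUS: a policy search method for large MDPs and POMDPs. *UAI*, 2000.

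[4] G. He, D. Filipović, L. Gonon. Random feature neural networks for stochastic optimal control. arXiv:2611.30804.

[5] P. Koiran, E. D. Sontag. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math.* 86 (1998).

[6] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

[7] M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.

[8] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.* 177 (1996).

[9] F. Bach. Breaking the curse of dimensionality with convex neural networks. *J. Mach. Learn. Res.* 18 (2017).

[10] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[11] T. Mao, J. W. Siegel, J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.

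[12] P. L. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10 (1998).

[13] A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.

[14] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

## Appendix A. Proof of Lemma 3.1

On $\mathcal X$, a neuron with $b_j<-1$ vanishes. A neuron with $b_j>1$ differs by a constant from the one with $b_j=1$. We may therefore assume $|b_j|\le1$. Then $|\phi-c_0|\le2L$, so restricting to $|c_0|\le1+2L$ does not change the class $\mathcal A$.

Let $\mathcal B_n$ be the set of networks so normalized with $n$ neurons. Two of them differ uniformly by at most
$$|c_0-c_0'|+2\sum_{j=1}^n|c_j-c_j'|+L\max_j\big(|w_j-w_j'|+|b_j-b_j'|\big).$$
Cover the coefficient ball in the $\ell^1$ norm, and cover each remaining parameter separately. Volume estimates give
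$$\log N(t/4,\mathcal B_n)\le C_d\,n\log\frac{2(1+L)}t.$$

We use the following theorem of Siegel [10, Theorem 3]. Every finite sum $\sum_jc_j(w_j\cdot x+b_j)_+$ with $|w_j|=1$, $|b_j|\le1$ and $\sum_j|c_j|\le1$ lies, uniformly on $\mathcal X$, within $C_d'n^{-1/2-3/(2d)}$ of an $n$-term sum with the same constraints.

This exponent equals $-1/p$. Thus every element of $\mathcal B_K$ is within $t/4$ of $\mathcal B_n$ for
$$n=\min\big\{K,\ \lceil(4C_d'L/t)^p\rceil\big\}.$$
Clipping does not increase distances, and moving the centers into $\mathcal A$ at most doubles the radius. This proves the lemma. ∎

## Appendix B. Proof of Lemma 3.2

Fix a smooth function $\beta$ supported in the open ball of radius $1/2$, with $\beta(0)=1$. Put
$$\phi(x)=\sum_iv_i\,\beta\big((x-z_i)/\delta\big).$$
This function has the required values. The summands have disjoint supports, so
$$\|\phi\|_{W^{m,2}}\le C_{d,m}V\sqrt k\,\delta^{d/2-m}$$
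for integers $m\ge0$, and by interpolation for real $m\ge0$. At $m=(d+3)/2$, the bound is $C_dV\sqrt k\,\delta^{-3/2}$.

We repeat the embedding argument of [11] in the form needed here. Fourier inversion gives $\phi(x)=\int_{S^{d-1}}\phi_w(w\cdot x)\,dw$, where
$$\phi_w(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat\phi(sw)|s|^{d-1}e^{ist}\,ds$$
is real. For $|t|\le1$,
$$\phi_w(t)=\phi_w(-1)+\phi_w'(-1)(t+1)_++\int_{-1}^1\phi_w''(b)(t-b)_+\,db.$$
Thus, on $\mathcal X$, the function $\phi$ is a constant plus an integral of neurons against a signed measure. By the one-dimensional Sobolev inequality, Cauchy–Schwarz and Plancherel, the total mass $N$ of this measure satisfies
$$N^2\le C_d\int_{S^{d-1}}\big(\|\phi_w'\|_2^2+\|\phi_w''\|_2^2\big)\,dw
=C_d'\int_{\mathbb R^d}\big(|\xi|^{d+1}+|\xi|^{d+3}\big)|\hat\phi(\xi)|^2\,d\xi.$$
Hence $N\le C_dV\sqrt k\,\delta^{-3/2}$, after enlarging $C_d$.

Evaluate the integral at the $k+|Z|$ prescribed points. The resulting vector lies in the convex hull of the compact set of value vectors of the functions $\pm N(w\cdot x+b)_+$, with $|w|=1$ and $|b|\le1$. Carathéodory's theorem represents it with at most $k+|Z|+1$ terms. ∎

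## Appendix C. Proof of Lemma 3.3

Write $A=\Pi_1\circ\phi$, and regard $\phi$ as a function of $y$ on the line $ye_1$. Since $A(Re_1)>0>A(-Re_1)$, we have $\pm\phi(\pm R)\ge LR(1-s)$. The Lipschitz bound then gives $|\phi(0)|\le LRs$, and $|\phi|\le2LR\le1$ on $[-R,R]$. Hence $A=\phi$ on this segment.

Let $\phi_j$ be the $j$-th neuron, including its coefficient. Almost everywhere,
$$L-\phi'=\Big(L-\sum_{j=1}^K|c_j|\Big)+\sum_{j=1}^K\big(|c_j|-\phi_j'\big).$$
Each summand is nonnegative and monotone in $y$, because each neuron is convex or concave. A nonnegative monotone function on $[-R,R]$ is bounded on $[-R/2,R/2]$ by $2/R$ times its integral. Applying this to each summand gives, for almost every $|y|\le R/2$,
$$L-\phi'(y)\le\frac2R\int_{-R}^R(L-\phi')\le4Ls.$$

The map $\tilde T(y)=\rho(y+\phi(y))$ therefore has slope at least $\lambda=\Lambda(1-4s)$ on $[-r,r]$. Since $\rho R=16r$ and $s\le s_0$,
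$$\pm\tilde T(\pm r)\ge\lambda r-\rho LRs=r(\lambda-16Ls)\ge r.$$
Thus $r$ and $-r$ are fixed points of $T_A=\Pi_r\circ\tilde T$.

If either orbit reaches an endpoint by time $n$, it stays there and the claim follows. Otherwise no clipping occurs, and $|T_A^n(y)-T_A^n(y')|\ge\lambda^n|y-y'|$. ∎

## Appendix D. Proof of Lemma 4.1

By scaling, assume $|\chi_i|\le1/2$, and rename the variance constant $c_0$. Put
$$Z_i=\sum_{l=1}^M\big(\chi_i(X^{(l)})-\mathbb E\chi_i\big).$$
Comparing $U=\{i:Z_i>0\}$ with its complement shows that the uniform deviation is at least $\frac1{2M}\sum_i|Z_i|$.

Let $v_i=\mathbb EZ_i^2\ge c_0M/k$. The summands of $Z_i$ are centered and bounded by one, so $\mathbb EZ_i^4\le3v_i^2+v_i$. Hölder's inequality gives
$$\mathbb E|Z_i|\ge\frac{v_i^{3/2}}{(\mathbb EZ_i^4)^{1/2}}\ge\frac12\min\{v_i,\sqrt{v_i}\}.$$
Summing over $i$ yields $\mathcal E(P,\mu)\ge\frac14\min\{c_0,\sqrt{c_0k/M}\}$. ∎
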